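\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Quantum Sampling of Markov Bridges: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of sampling a Markov chain on $N$ states conditioned on its positions at times $0$ and $T$, when all transition probabilities are at least $\omega_-/N$. Lollier and Neuman bounded the quantum query complexity of this task by combining a spectral-gap estimate, a quantum walk, a polynomial filter and amplitude estimation. We prove their theorem with a single rotation in a plane. Quantum rejection sampling on the terminal state gives exact samples, stays within the budget that they spend on initialisation, and makes no walk queries. Independently, we give a short proof of their spectral-gap estimate, which improves it from $\omega_-^4/(T^2N^3)$ to $\omega_-^2/(2T^2N^2)$, uniformly over additive running costs. This yields a second proof of the theorem, which keeps the quantum walk and lowers its query bound.
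\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 81P68, 60J10, 60J22, 65C40
\item[Keywords:] Schr\"odinger bridge, Markov bridge, amplitude amplification, Gibbs sampler, spectral gap, quantum walk.
\end{description}

\section{Introduction}

The Schr\"odinger bridge problem goes back to a thought experiment of 1931 \cite{Sch}. A cloud of independent particles is observed twice, the second observation is an improbable one, and one wants the most likely history in between. The answer is the path law closest in relative entropy to the reference dynamics among those with the two observed marginals. This law is a mixture of the bridges of the reference process \cite{Leo}. A trajectory can therefore be generated by drawing a pair of endpoints $(a,b)$ and then drawing a path from the Markov bridge $\mathbb P_{a,b}$.

Lollier and Neuman \cite{LN} study quantum algorithms for both steps on a finite state space. For the endpoints they apply an existing matrix-scaling algorithm, and we do not revisit that part. Our subject is their main theorem, \cite[Theorem~5.9]{LN}, on the second step. Suppose that the reference kernel $P$ has $N$ states and entries at least $\omega_-/N$, with $\omega_-$ known. The theorem asserts that for each $\varepsilon\in(0,1)$ some quantum algorithm heralds success with probability at least a universal constant and, on success, outputs a path whose law is within total variation distance $\varepsilon$ of $\mathbb P_{a,b}$. It allows
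\begin{equation}\label{LN-bounds}
O\!\left(\frac{TN^2}{\omega_-^{5/2}}\log\frac{N}{\omega_-\varepsilon}\right)
\qquad\text{and}\qquad
O\!\left(T\sqrt{\frac{N}{\omega_-}}\right)
\end{equation}
calls, respectively, to the primitives $O_K,O_K^*,S$ of a quantum Gibbs walk and to the coherent transition $U_P$ and its adjoint. These operators are defined in Sections~\ref{sec-sampler} and~\ref{sec-walk}.

The proof in \cite[Sections~9--13]{LN} bounds the gap of the Gibbs sampler by canonical paths, converts it to a phase gap, and estimates the overlap of an initial state with the target. It then implements a polynomial approximation of the stationary projector, chooses a number of amplification steps by amplitude estimation, and tracks the resulting error. We show that all of these steps can be avoided. We first recall the earlier work on which we rely.

\paragraph{Quantum rejection sampling.}
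Amplitude amplification \cite{BHMT} extracts a marked component of norm $c$ from a quantum state using $O(1/c)$ preparations. When only a lower bound on the norm is known, a random number of iterations suffices, as shown by Boyer, Brassard, H\o yer and Tapp \cite[Lemma~2]{BBHT}. Ozols, Roetteler and Roland \cite{ORR} developed amplification into a quantum form of rejection sampling. Low, Yoder and Chuang \cite{LYC} used it to sample a Bayesian network conditioned on evidence, and Gupta et al.\ \cite{Gup} recently applied it to trajectories leading to a rare event.

\paragraph{Spectral gaps and quantum walks.}
Canonical paths for single-site dynamics are usually analysed by pairing each intermediate configuration with a complementary one, an idea of Jerrum and Sinclair \cite{JS}. Berger, Kenyon, Mossel and Peres \cite[Proposition~1.1]{BKMP} bound relaxation times in terms of cut-width in this way, and Mossel and Sly \cite{MS} state such a bound for the Ising model with an arbitrary external field. Szegedy \cite{Sze} associated with a reversible chain of gap $\delta$ a quantum walk of phase gap of order $\sqrt\delta$. Magniez, Nayak, Roland and Santha \cite[Theorem~6]{MNRS} isolate its stationary state by repeated phase estimation.

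\paragraph{Markov bridge sampling.}
Theorem~\ref{thm-main} gives an exact sampler which uses at most $3T\sqrt{N/\omega_-}$ calls to $U_P,U_P^*$ and no other oracle. It therefore contains \cite[Theorem~5.9]{LN}. The initial state of \cite{LN} is obtained by simulating $T-1$ transitions and writing $b$ in the last register, and the walk then corrects for the missing transition. We simulate that transition too. The component which ends at $b$ is then exactly the bridge state, its norm is at least $\sqrt{\omega_-/N}$, and it can be recognised by reading one register.

The resulting algorithm is that of \cite{LYC} for a network which is a path, run with the schedule of \cite{BBHT}, and we claim no novelty for it. Classical rejection sampling is mentioned in the introduction of \cite{LN}, but its cost $TN/\omega_-$ exceeds the second bound in \eqref{LN-bounds}. Our observation is that the quantum version meets this bound and so proves the whole theorem.

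\paragraph{The Gibbs sampler and additive running costs.}
The gap estimates \cite[Theorems~4.3 and~7.4]{LN} are no longer needed for the main theorem, but they are of independent interest. Theorem~\ref{thm-gap} strengthens both by one short argument. We interpolate between two independent bridges, as in proofs of the Efron--Stein inequality \cite{ES}, and use the complementary configuration of \cite{JS,BKMP}. The step which shortens the proof is to subtract a conditional expectation from each increment. After this, only the law of a single interpolating path has to be bounded. No edge congestion is computed, and the formula for the Gibbs transition probabilities is never used. Theorem~\ref{thm-walk} turns this estimate into a quantum-walk sampler, for readers who want the bounds \eqref{LN-bounds} to be achieved by the walk itself.

\paragraph{Organisation of the paper.}
Section~\ref{sec-model} sets out the model. Sections~\ref{sec-gibbs}--\ref{sec-walk} state the results on the Gibbs sampler, the exact quantum sampler and the quantum walk, and Sections~\ref{pf-gap}--\ref{pf-walk} prove them. The proof of the main theorem is Section~\ref{pf-main}, which uses nothing from the other two proof sections.

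\section{Markov Bridges}\label{sec-model}

Let $N,T\ge2$, let $P$ be a Markov kernel on $\chi=\{1,\dots,N\}$, and fix $a,b\in\chi$.

\begin{assumption}\label{ass}
There is $\omega_->0$ such that $P(i,j)\ge\kappa:=\omega_-/N$ for all $i,j\in\chi$.
\end{assumption}

Summing over $j$ shows that $\omega_-\le1$. On the path space
$\Omega_{a,b}=\{x\in\chi^{T+1}:x_0=a,\ x_T=b\}$,
the Markov bridge and its coherent encoding are
\begin{equation}\label{bridge}
\mathbb P_{a,b}(x)=\frac{\prod_{t=0}^{T-1}P(x_t,x_{t+1})}{P^T(a,b)},
\qquad
|\mathbb P_{a,b}\rangle=\sum_{x\in\Omega_{a,b}}\sqrt{\mathbb P_{a,b}(x)}\,|x\rangle,
\end{equation}
where $P^T$ is the $T$-th power of $P$. The initial law of the chain does not appear in \eqref{bridge}, so we omit the conditions placed on it in \cite[Assumption~4.1]{LN}.

For a running cost $g:\chi\to\mathbb R$, the weighted bridge is the probability law
\begin{equation}\label{weighted}
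\pi_g(x)\propto\prod_{t=0}^{T-1}P(x_t,x_{t+1})e^{-g(x_t)},
\qquad x\in\Omega_{a,b},
\end{equation}
and $|\pi_g\rangle=\sum_x\sqrt{\pi_g(x)}\,|x\rangle$. In particular $\pi_0=\mathbb P_{a,b}$.

\section{Gibbs sampler for Markov bridges}\label{sec-gibbs}

The Gibbs sampler picks a time $t\in\{1,\dots,T-1\}$ uniformly and redraws $x_t$ given the remaining coordinates $x_{-t}$. As an operator on $L^2(\pi_g)$, its kernel is
\begin{equation}\label{K}
K=\frac1{T-1}\sum_{t=1}^{T-1}E_t,
\qquad
(E_tf)(x)=\mathbb E_{\pi_g}\bigl[f(X)\mid X_{-t}=x_{-t}\bigr].
\end{equation}
Conditional expectations are orthogonal projections. Hence $K$ is reversible with respect to $\pi_g$, and its eigenvalues, listed with multiplicity, satisfy $1=\lambda_1\ge\lambda_2\ge\dots\ge0$. Its absolute spectral gap is thus $\delta=1-\lambda_2$.

\begin{theorem}\label{thm-gap}
Under Assumption~\ref{ass}, for every $g:\chi\to\mathbb R$,
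\[
\delta\ge\frac{\omega_-^2}{2(T-1)^2N^2}.
\]
\end{theorem}

The proof is given in Section~\ref{pf-gap}.

\begin{remark}
Since $N\ge2$ and $\omega_-\le1$, this bound exceeds the bound $\omega_-^4/(T^2N^3)$ of \cite[Theorem~4.3]{LN}. It also removes the additional factor $e^{-\Delta_g}$, where $\Delta_g=\max g-\min g$, from \cite[Theorem~7.4]{LN}.
\end{remark}

\section{Quantum sampler for Markov bridges}\label{sec-sampler}

\paragraph{Coherent access to the reference chain.}
As in \cite{LN}, we may call a unitary $U_P$ and its adjoint, where
\begin{equation}\label{UP}
U_P|i\rangle|0\rangle=|i\rangle\sum_{j\in\chi}\sqrt{P(i,j)}\,|j\rangle,
\qquad i\in\chi.
\end{equation}
Complexity is measured by the number of oracle calls.

\paragraph{Amplitude amplification with a random iteration count.}
We use the following form of \cite[Lemma~2]{BBHT}; see also \cite[Section~3.1]{MNRS}. We prove it in full.

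\begin{proposition}\label{prop-amp}
Let $\mathcal A$ be a unitary and $\Pi$ an orthogonal projector, and suppose that $\|\Pi\mathcal A|0\rangle\|\ge c$ for a known $c\in(0,1]$. There is a procedure which heralds success with probability at least $1/8$ and, on success, leaves exactly the state $\Pi\mathcal A|0\rangle/\|\Pi\mathcal A|0\rangle\|$, up to sign. It makes at most $3/c$ calls to $\mathcal A,\mathcal A^*$. Its other quantum operations are the reflections $2|0\rangle\langle0|-I$ and $I-2\Pi$, and one measurement of $\Pi$.
\end{proposition}

\begin{theorem}[Complexity of quantum bridge sampling]\label{thm-main}
Suppose that Assumption~\ref{ass} holds with $\omega_-$ known. There is a quantum algorithm which heralds success with probability at least $1/8$ and whose path register, measured after success, has law exactly $\mathbb P_{a,b}$. It makes at most
\[
3T\sqrt{N/\omega_-}
\]
calls to $U_P,U_P^*$, and no calls to the walk primitives. In particular, it satisfies the accuracy requirement and both bounds \eqref{LN-bounds} of \cite[Theorem~5.9]{LN} for every $\varepsilon\in(0,1)$.
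\end{theorem}

Both results are proved in Section~\ref{pf-main}.

\section{Quantum Gibbs sampler with additive cost}\label{sec-walk}

With a running cost, the acceptance probability of rejection sampling can decay exponentially in $T$, so the walk remains of interest. Let $K$ be the kernel \eqref{K}. The walk primitives are a unitary $O_K$, its adjoint, and the swap $S$, where
\[
O_K|0\rangle|x\rangle=\sum_{y\in\Omega_{a,b}}\sqrt{K(x,y)}\,|x,y\rangle,
\qquad S|x,y\rangle=|y,x\rangle.
\]
As in \cite{LN}, a controlled swap counts as one call to $S$.

\begin{theorem}[Quantum sampling with additive costs]\label{thm-walk}
Suppose that Assumption~\ref{ass} holds with $\omega_-$ known, and let $\varepsilon\in(0,1)$.
\begin{itemize}
\item[\textbf{(i)}] Let $A$ be a unitary with $|\langle\pi_g|A|0\rangle|\ge c$ for a known $c\in(0,1]$. There is a quantum algorithm which heralds success with probability at least $1/8$ and, on success, outputs a path whose law $\rho$ satisfies $d_{\mathrm{TV}}(\rho,\pi_g)\le\varepsilon$. It makes $O(1/c)$ calls to $A,A^*$ and
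\[
O\!\left(\frac{TN}{c\,\omega_-}\log\frac2{c\varepsilon}\right)
\]
calls to $O_K,O_K^*,S$.
\item[\textbf{(ii)}] For $g=0$, this algorithm can be run with $O(T\sqrt{N/\omega_-})$ calls to $U_P,U_P^*$ and
\[
O\!\left(\frac{TN^{3/2}}{\omega_-^{3/2}}\log\frac N{\omega_-\varepsilon}\right)
\]
calls to $O_K,O_K^*,S$.
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{pf-walk}.

\begin{remark}
Part (ii) implies \cite[Theorem~5.9]{LN} a second time, with a walk bound smaller by a factor $\sqrt N/\omega_-$. Part (i) saves a factor $e^{\Delta_g/2}\sqrt N/\omega_-$ on the explicit bound stated after \cite[Theorem~7.5]{LN}. Our filter uses $O(\log(2/(c\varepsilon)))$ auxiliary counters, whereas that of \cite{LN} uses one auxiliary qubit.
\end{remark}

\section{Proof of Theorem \ref{thm-gap}}\label{pf-gap}

\begin{proof}
Fix $0\le t\le T-1$. Exchanging the tails of two paths $x,y\in\Omega_{a,b}$ after time $t$ gives
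\[
u=(x_0,\dots,x_t,y_{t+1},\dots,y_T),
\qquad
v=(y_0,\dots,y_t,x_{t+1},\dots,x_T).
\]
The map $(x,y)\mapsto(u,v)$ is a bijection of $\Omega_{a,b}^2$. In the product of the two weights \eqref{weighted}, it changes only the transitions from time $t$ to time $t+1$, so
\begin{equation}\label{swap}
\pi_g(x)\pi_g(y)
=\frac{P(x_t,x_{t+1})P(y_t,y_{t+1})}{P(x_t,y_{t+1})P(y_t,x_{t+1})}\,\pi_g(u)\pi_g(v)
\le\kappa^{-2}\pi_g(u)\pi_g(v).
\end{equation}
Let $X,Y$ be independent with law $\pi_g$, and put $Z^t=(X_0,\dots,X_t,Y_{t+1},\dots,Y_T)$. Summing \eqref{swap} over $v$, with $u$ fixed, gives
\begin{equation}\label{density}
\Pr(Z^t=u)\le\kappa^{-2}\pi_g(u).
\end{equation}

Let $f$ be a real eigenfunction of $K$ for $\lambda_2$, with mean zero and norm one in $L^2(\pi_g)$, and set $f_t=f-E_tf$. By \eqref{K},
\[
\sum_{t=1}^{T-1}\|f_t\|^2=(T-1)\langle f,(I-K)f\rangle=(T-1)\delta.
\]
The paths $Z^{t-1}$ and $Z^t$ agree outside coordinate $t$, and $E_tf$ does not depend on that coordinate. Since $Z^0=Y$ and $Z^{T-1}=X$, it follows that
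\[
f(X)-f(Y)=\sum_{t=1}^{T-1}\bigl(f_t(Z^t)-f_t(Z^{t-1})\bigr).
\]
The left side has $L^2$ norm $\sqrt2$. By \eqref{density}, both $f_t(Z^t)$ and $f_t(Z^{t-1})$ have $L^2$ norm at most $\|f_t\|/\kappa$. The triangle and Cauchy--Schwarz inequalities now give
\[
\sqrt2\le\frac2\kappa\sum_{t=1}^{T-1}\|f_t\|\le\frac{2(T-1)}{\kappa}\sqrt\delta,
\]
which is the stated bound.
\end{proof}

\section{Proofs of Section \ref{sec-sampler}}\label{pf-main}

\begin{proof}[Proof of Proposition~\ref{prop-amp}]
Put $|\Psi\rangle=\mathcal A|0\rangle$, $M=\lceil1/c\rceil$ and
\[
Q=\mathcal A(2|0\rangle\langle0|-I)\mathcal A^*(I-2\Pi)
=(2|\Psi\rangle\langle\Psi|-I)(I-2\Pi).
\]
Toss a fair coin. On heads set $n=0$, and on tails draw $n$ uniformly from $\{0,\dots,M-1\}$. Prepare $Q^n|\Psi\rangle$, measure $\Pi$, and declare success on outcome $1$. This takes $2n+1\le3/c$ calls to $\mathcal A,\mathcal A^*$.

Write $\Pi|\Psi\rangle=\sin\vartheta\,|G\rangle$, with $\|G\|=1$ and $0<\vartheta\le\pi/2$. If $\vartheta=\pi/2$, then $Q|\Psi\rangle=-|\Psi\rangle$ and the procedure always returns $\pm|G\rangle$. Otherwise $|\Psi\rangle=\sin\vartheta\,|G\rangle+\cos\vartheta\,|H\rangle$ for a unit vector $|H\rangle\in\ker\Pi$. On vectors $\sin\alpha\,|G\rangle+\cos\alpha\,|H\rangle$, the reflection $I-2\Pi$ acts by $\alpha\mapsto-\alpha$, and $2|\Psi\rangle\langle\Psi|-I$ acts by $\alpha\mapsto2\vartheta-\alpha$. Thus $Q$ adds $2\vartheta$ to the angle, and
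\[
\Pi Q^n|\Psi\rangle=\sin((2n+1)\vartheta)\,|G\rangle.
\]
For every $n$, the state after success is therefore $\pm|G\rangle$.

If $\vartheta\ge\pi/4$, the success probability given heads is at least $1/2$. If $\vartheta<\pi/4$, then $M\sin2\vartheta\ge M\sin\vartheta\ge1$. The identity
$2\sin2\vartheta\,\cos((4n+2)\vartheta)=\sin((4n+4)\vartheta)-\sin(4n\vartheta)$
then shows that the success probability given tails is
\[
\frac1M\sum_{n=0}^{M-1}\frac{1-\cos((4n+2)\vartheta)}2
=\frac12-\frac{\sin4M\vartheta}{4M\sin2\vartheta}\ge\frac14.
\]
In both cases the procedure succeeds with probability at least $1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Take registers numbered $0,\dots,T$. Let $\mathcal A$ write $a$ in register $0$ and then apply $U_P$ to registers $(t,t+1)$ for $t=0,\dots,T-1$. Let $\Pi$ project onto the paths with $x_T=b$. By \eqref{UP} and \eqref{bridge},
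\[
\Pi\mathcal A|0\rangle
=\sum_{x\in\Omega_{a,b}}\ \prod_{t=0}^{T-1}\sqrt{P(x_t,x_{t+1})}\,|x\rangle
=\sqrt{P^T(a,b)}\;|\mathbb P_{a,b}\rangle,
\]
and $P^T(a,b)=\sum_iP^{T-1}(a,i)P(i,b)\ge\kappa$. Proposition~\ref{prop-amp} with $c=\sqrt\kappa$ prepares $\pm|\mathbb P_{a,b}\rangle$ with heralded success probability at least $1/8$, and measuring this state gives the law $\mathbb P_{a,b}$. Each of the at most $3/\sqrt\kappa$ uses of $\mathcal A$ or $\mathcal A^*$ makes $T$ calls to $U_P$ or $U_P^*$. The reflections and the measurement only compare registers with $0$ or $b$, so they need no oracle.
\end{proof}

\section{Proof of Theorem \ref{thm-walk}}\label{pf-walk}

We use Szegedy's walk \cite{Sze}, in the form given in \cite{LN}, and the repeated test for phase zero from \cite{MNRS}. We also use one textbook fact \cite[Section~9.2]{NC}: a measurement applied to unit vectors $\phi$ and $\psi$ gives outcome laws at total variation distance at most $(1-|\langle\phi|\psi\rangle|^2)^{1/2}$.

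\begin{proof}
(i) Define the isometry $J=O_K(|0\rangle\otimes I)$, the reflection $R=2JJ^*-I$, and the walk $\mathcal W=RS$. Since $R=O_K((2|0\rangle\langle0|-I)\otimes I)O_K^*$, a controlled $\mathcal W$ costs one call to each of $O_K,O_K^*,S$. By reversibility, the symmetric matrix $D=J^*SJ$ has entries
\[
D(x,y)=\sqrt{K(x,y)K(y,x)}=\sqrt{\pi_g(x)/\pi_g(y)}\;K(x,y).
\]
So $D$ is similar to $K$ and fixes $|\pi_g\rangle$. By Theorem~\ref{thm-gap}, its eigenvalues on the orthogonal complement of $|\pi_g\rangle$ are at most $1-\kappa^2/(2T^2)$.

From $RJ=J$ we get
\[
(\mathcal W+\mathcal W^*)J=(R+I)SJ=2JD.
\]
Hence $J$ maps an eigenvector of $D$ with eigenvalue $\lambda$ to a sum of eigenvectors of the unitary $\mathcal W$ whose eigenvalues $z$ satisfy $\operatorname{Re}z=\lambda$, that is, $|1-z|^2=2(1-\lambda)$. Thus $\mathcal W$ fixes $J|\pi_g\rangle$, while for $|v\rangle\perp|\pi_g\rangle$ the vector $J|v\rangle$ involves only eigenvalues with $|1-z|\ge\kappa/T$. Set
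\[
m=\lceil4T/\kappa\rceil,\qquad
\ell=\Bigl\lceil\log_2\frac1{c\varepsilon}\Bigr\rceil,\qquad
F=\frac1m\sum_{k=0}^{m-1}\mathcal W^k.
\]
For such $z$ we have $|m^{-1}\sum_{k<m}z^k|\le2/(m|1-z|)\le1/2$. Writing $A|0\rangle=\theta|\pi_g\rangle+|v\rangle$, with $|v\rangle\perp|\pi_g\rangle$ and $|\theta|\ge c$, we obtain
\begin{equation}\label{filtered}
F^\ell JA|0\rangle=\theta J|\pi_g\rangle+|e\rangle,
\qquad |e\rangle\perp J|\pi_g\rangle,
\qquad \|e\|\le2^{-\ell}\le c\varepsilon.
\end{equation}

To implement $F$, put a counter in the uniform superposition of $0,\dots,m-1$, apply $\mathcal W^k$ when the counter equals $k$, and undo the preparation of the counter. This uses $m-1$ controlled walk steps, and it applies $F$ on the component where the counter returns to zero. Let $\mathcal A$ prepare $JA|0\rangle$ and then perform this operation with $\ell$ fresh counters, and let $\Pi$ project onto all counters being zero. Then $\Pi\mathcal A|0\rangle$ is the vector \eqref{filtered}, whose norm is at least $c$.

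Proposition~\ref{prop-amp} prepares the normalisation of this vector. Its squared overlap with $J|\pi_g\rangle$ is $|\theta|^2/(|\theta|^2+\|e\|^2)\ge1-\varepsilon^2$. Measuring the first register of $J|\pi_g\rangle$ gives the law $\pi_g$, so the same measurement on the prepared state has error at most $\varepsilon$. The cost is $O(1/c)$ calls to $A,A^*$ and $O(m\ell/c)$ calls to the walk primitives, as claimed.

(ii) We take the initial state of \cite{LN}. Let $A$ simulate $T-1$ transitions from $a$ with $U_P$ and write $b$ in the last register. It prepares $\sum_x\sqrt{q(x)}\,|x\rangle$ for the probability law $q(x)=\prod_{t=0}^{T-2}P(x_t,x_{t+1})$ on $\Omega_{a,b}$. Since
$\pi_0(x)=q(x)P(x_{T-1},b)/P^T(a,b)\ge\kappa q(x)$,
we have $\langle\pi_0|A|0\rangle\ge\sqrt\kappa$. Part (i) with $c=\sqrt\kappa$ gives both bounds.
\end{proof}

\end{document}
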